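# Vacuity and Complexity of Inferred Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl proposed a definition of causation based on Occam's razor: $c$ causes $e$ if it does so in every minimal model that fits the observed distribution, hidden variables being allowed. Models can be compared by the distributions they generate, as in Pearl's *Causality*, or by the independencies they entail, as in the original proposal. Under the first comparison the definition is shown to be largely vacuous. It infers no cause from any distribution with a density, and, with probability tending to one, none from a randomly parameterized discrete model with many states. This refutes its textbook example. When it does infer a cause, it can reverse a true arrow on an open set of parameters. Under the second comparison, deciding causation is $\Pi_2^p$-complete for Gaussian distributions and, assuming the exponential time hypothesis, takes time $2^{\Theta(n^2)}$ on $n$ variables. This answers Verma and Pearl's question of whether the enumeration of patterns can be avoided.

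## 1 Introduction

Algorithms that read causes off conditional independencies [Verma and Pearl 90], [Spirtes et al 00] assume that the data are *stable*, that is, have no independencies beyond those entailed by the generating dag. The concept of cause behind these algorithms was meant to need no such assumption. [Verma and Pearl 90] call $c$ a *genuine cause* of $e$ if the arrow $c \to e$ occurs in every pattern that is a minimal I-map of the distribution. They ask whether this can be decided without enumerating the patterns. [Pearl and Verma 91] and [Pearl 09, Section 2.3] compare models by the distributions they generate instead. Write $M(D)$ for the set of distributions that a dag $D$, possibly with hidden nodes, can generate over the observables. Among the dags that fit the data, those with minimal $M(D)$ are retained, and $c$ is an *inferred cause* of $e$ if all of them have a directed path from $c$ to $e$.

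The standard illustration is the dag

$$a \to c \leftarrow b, \qquad c \to e. \tag{Y}$$

It is argued in [Pearl 09, Section 2.3] that if the data show exactly the independencies of (Y), then $c$ is an inferred cause of $e$. A rival that uses the reverse arrow, or a hidden common cause, is said to mimic (Y) and hence not to be minimal.

The argument fails because a rival need only generate the one observed distribution. It may obey inequality constraints which other distributions of (Y) violate, and then neither model is preferred to the other.

For a simple instance, take binary variables and record one more, a fair coin $d$ independent of the rest. Let a hidden node draw $a$, $b$, $e$ and a value $\gamma$ intended for $c$. Let a hidden fair bit $h$ be shared by $c$ and $d$, and put $d = \gamma \oplus h$ and $c = d \oplus h$. This reproduces the data, although $c$ has no children. The model cannot mimic (Y), because $c$ becomes independent of $a$, $b$ and $e$ whenever $d$ is constant. We will see that no extra coin is needed: any continuous variable, and a typical many-valued one, can play the part of $d$.

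Section 2 proves that inferred causation is usually empty and sometimes wrong. Section 3 returns to the original definition and determines its complexity. Section 4 identifies the strongest notion of cause that is almost surely correct, and relates the results to earlier work.

## 2 Minimal Embedded Models

Let $V$ be the set of observables. Each has a fixed standard Borel state space with at least two points, two of which are named 0 and 1. A *model* is a dag on $V$ and some hidden nodes. Every variable is a measurable function of its parents and an independent noise. Neither these functions nor the hidden state spaces are otherwise restricted. Two models are *equivalent* if they have the same set $M$.

**Definition 1** *(Inferred Cause) A model $D$ is consistent with $P$ if $P \in M(D)$. It is minimal for $P$ if it is consistent and no consistent $D'$ has $M(D') \subsetneq M(D)$. The variable $c$ is an inferred cause of $e$ if every minimal model has a directed path from $c$ to $e$.*

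Call a model *reduced* if its hidden nodes have no parents and their sets of children are incomparable. Every model is equivalent to a reduced one with the same ancestral relations among the observables [Evans 16]. There are finitely many reduced models. Hence, for every consistent $K$, there is a reduced minimal model $G$ with $M(G) \subseteq M(K)$.

We will choose $K$ so that this inclusion alone says enough about $G$. Two observables of a reduced model are *linked* if they are joined by an arrow or have a common hidden parent.

**Lemma 1** *If $c$ is linked to at most one observable in a reduced model $G$, then $G$ is equivalent to a model in which $c$ has no children.*

**Proof:** The only case to treat is an arrow $c \to d$. Then $c$ has no observable parent, and a hidden parent of $c$ has no children other than $c$ and $d$. Delete the arrow, and give $c$ and $d$ a common hidden parent $\lambda$ if they lack one.

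The new model mimics the old one, since $\lambda$ can carry the noise of $c$, from which $d$ recomputes $c$. The old model mimics the new one, since $c$ can be drawn from its marginal, after which $d$ draws a private copy of $\lambda$ from its conditional law given $c$. □

**Definition 2** *(Relay Model) For distinct observables $c$ and $d$, the model $K_{cd}$ consists of a hidden parent $u$ of all of $V - c$, a hidden parent $h$ of $c$ and $d$, and the arrow $d \to c$.*

In $K_{cd}$, any dependence between $c$ and the remaining variables $R = V - cd$ must pass through $d$.

**Lemma 2** *Suppose $P \in M(K_{cd})$. Then:*

*(1) some minimal model for $P$ gives $c$ no children;*

*(2) if $c$ is dependent on $R$, some minimal model for $P$ contains $d \to c$.*

**Proof:** Let $G$ be a reduced minimal model with $M(G) \subseteq M(K_{cd})$. If $c$ were linked in $G$ to some $w \in R$, then $G$ could make $c$ and $w$ equal fair bits and all other observables constant. But in $K_{cd}$, a constant $d$ makes $c$ independent of $R$. So $c$ is linked at most to $d$, and Lemma 1 gives (1).

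For (2), suppose $G$ lacks $d \to c$. Since $c$ is dependent on $R$, it is linked to $d$, and $d$ has a child $w \in R$.

Assume first that some $w' \in R$ is a parent of $d$ or shares a hidden parent with it. Then $G$ can generate independent fair bits $c$ and $s$, with $s$ available to $w'$, and put $d = c \oplus s$. If $w' \ne w$, let $w' = s$ and $w = d$. If $w' = w$, let $w = ds$. Either way the event $\{d = s = 1\}$ is determined by $R$ and implies $c = 0$.

This cannot happen in $K_{cd}$. There $c = f(d, \eta)$, where $\eta$ consists of $h$ and the noise of $c$, and is independent of $R$. So $f(1, \eta) = 0$ almost surely, whereas $c = d = 1$ has probability $1/4$.

Hence $c$ and $d$ receive no input from $R$ or its hidden parents, and they act on $R$ only through $d$. Replacing their link by $d \to c$ gives an equivalent model. □

The next lemma shows that relay models fit most distributions. Its first part is an instance of the untestability of instruments under a continuous treatment [Pearl 95], [Gunsilius 21]. The proof given here uses the Poisson representation of [Li and El Gamal 18].

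**Lemma 3** *Each of the following conditions implies $P \in M(K_{cd})$:*

*(1) $P$ has a density with respect to a product of σ-finite measures $\mu_v$, and $\mu_d$ is atomless;*

*(2) the state spaces are finite, $c$ has $k$ states, and all conditional probabilities $P(c, d \mid R = r)$ lie in $[\alpha, \beta]$, where $\alpha > 0$ and $2k\beta \ln(1/\alpha) \le 1$.*

**Proof:** Let $u$ carry the value $r$ of $R$. It suffices to construct $h$ so that $d$, knowing $r$ and $h$, can draw a pair from $P(c, d \mid r)$ whose first coordinate is a function of its second and of $h$.

In case (1), let $h$ be a Poisson process of points $(\gamma, \delta, t)$, $t > 0$, with intensity $\mu_c \times \mu_d \times dt$. Let $p_r$ be the conditional density of $(c, d)$. Among the points with $p_r(\gamma, \delta) > 0$, pick the one minimizing $s = t / p_r(\gamma, \delta)$. The points $(\gamma, \delta, s)$ form a Poisson process with intensity $P(\cdot \mid r) \times ds$, so the chosen pair has law $P(\cdot \mid r)$. Since $\mu_d$ is atomless, almost surely no two points of $h$ have the same $\delta$. Thus $\delta$ and $h$ determine $\gamma$.

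In case (2), let $h$ be a uniformly random function from the states of $d$ to those of $c$. For each $r$ we need a coupling of $h$ with $P(\cdot \mid r)$ in which the pair lies on the graph of $h$. By the max-flow min-cut theorem, one exists if every set $A$ of pairs satisfies

$$P(A \mid r) \le \Pr(\text{the graph of } h \text{ meets } A).$$

This is clear when $A$ contains all pairs. Otherwise put $t = |A|/k$ and $T = \ln(1/\alpha)$. The right side is at least $1 - e^{-t}$. If $t \ge T$, this is at least $1 - \alpha \ge P(A \mid r)$. If $t < T$, concavity and $\alpha \le 1/2$ give

$$1 - e^{-t} \ge \frac{t(1 - \alpha)}{T} \ge \frac{t}{2T} \ge \beta k t \ge P(A \mid r). \qquad \square$$

These two lemmas give the main result.

**Theorem 1**

*(1) A distribution with a Lebesgue density has no inferred causes. The same holds for a density with respect to any product of σ-finite measures, at least two of which are atomless.*

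*(2) Fix any model $D$. Give each of its nodes $k$ states, and draw the rows of its conditional probability tables independently and uniformly. The probability that the resulting distribution has an inferred cause tends to 0 as $k \to \infty$.*

*Moreover, for a Lebesgue density, and with probability tending to 1 in (2), every arrow $d \to c$ such that $c$ is dependent on $V - cd$ occurs in some minimal model.*

**Proof:** In (1), every $c$ has a partner $d \ne c$ with $\mu_d$ atomless, and for a Lebesgue density every $d$ will do. Apply Lemmas 3 and 2.

For (2), it suffices to verify condition (2) of Lemma 3 for all pairs $c, d$. Let $D$ have $N$ nodes. Each row of each table is a vector of $k$ independent standard exponential variables divided by its sum. There are at most $Nk^N$ of these variables. With probability tending to one, all of them lie in $[k^{-2N}, 2N \ln k]$, and all row sums lie in $[k/2, 2k]$.

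Fix the values of all nodes other than $c$ and $d$, the hidden ones included. The conditional law of $(c, d)$ is proportional to a product $F(c, d)$ of at most $N$ factors, each being $k$ times a table entry that involves $c$ or $d$. Hence

$$(k^{-2N}/2)^N \le F \le (4N \ln k)^N.$$

As $(c, d)$ varies, each factor runs equally often through $k$ or $k^2$ distinct exponential variables. Each of these is below $1/(4N)$ with probability at most $1/(4N)$. By the Chernoff bound, the fraction of them below $1/(4N)$ is at most $1/(2N)$, except with probability $e^{-\Omega(k)}$. A union bound makes this true for all factors, pairs and fixed values at once.

Then $F \ge (8N)^{-N}$ on at least half of the $k^2$ values of $(c, d)$. The conditional probabilities therefore lie in an interval $[\alpha, \beta]$ with

$$\beta = O\big((\ln k)^N / k^2\big), \qquad \ln(1/\alpha) = O(\ln k).$$

Averaging over the hidden nodes preserves these bounds, and $2k\beta \ln(1/\alpha) \to 0$. □

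**Corollary 1** *Let $P$ be a nonsingular Gaussian distribution with exactly the independencies of (Y). Then $c$ is not an inferred cause of $e$, and each of the twelve possible arrows occurs in some minimal model.*

So the razor does not even keep the arrowheads of the head-to-head node, however strong the correlations are.

With few states, a second family of rivals removes all causes of moderate strength. Let $T_{ce}$ be the model with no arrows between observables and three hidden nodes, whose sets of children are $\{c, e\}$, $V - c$ and $V - e$.

**Lemma 4** *If $P \in M(T_{ce})$, then $c$ is not an inferred cause of $e$.*

**Proof:** Let $G$ be a reduced minimal model with $M(G) \subseteq M(T_{ce})$. Three variables whose only common causes are pairwise and independent cannot be equal fair bits [Steudel and Ay 15], [Fritz 12]. Hence no node of $G$ has $c$, $e$ and a third observable among its descendants, a node counting as its own descendant.

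If $G$ has a directed path from $c$ to $e$, it follows that $c$ has no observable parent and no child other than $e$. Nor does it share a hidden parent with a third observable. So Lemma 1 applies. □

**Theorem 2** *Let $R = V - ce$. If $P$ has a density $\rho$ with respect to the product of marginals $P_c \times P_R \times P_e$, and $2/3 \le \rho \le 4/3$, then $c$ is not an inferred cause of $e$.*

**Proof:** Let $\bar\rho(c, r) = \int \rho \, dP_e$, which also lies in $[2/3, 4/3]$. We generate $P$ in $T_{ce}$.

The parent of $\{c, e\}$ draws $c'$ from $P_c$, and the parent of $V - c$ draws $r'$ from $P_R$. With probability $2/3$, the parent of $V - e$ tells $c$ and $R$ to take these values. Otherwise it supplies a pair drawn with density $3(\bar\rho - 2/3)$ with respect to $P_c \times P_R$. In both cases $e$ is drawn with density

$$q = 1 + \tfrac32 \big(\rho(c', r', e) - \bar\rho(c', r')\big)$$

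with respect to $P_e$. This is nonnegative, integrates to one, and averages to one over $(c', r')$. The joint density is therefore $\frac23 q + (\bar\rho - \frac23) = \rho$. □

For any model and any finite state spaces, this condition holds for all pairs on a nonempty open set of parameters. Almost all of those parameters are stable [Meek 95]. The claim made for (Y) thus fails for binary variables too.

The definition is not always silent, but what it infers may be false.

**Theorem 3** *There is a nonempty open set of distributions of three binary variables $x, y, z$ for which $x$ is an inferred cause of $y$. In particular, for the complete dag with order $z, y, x$, the true arrow $y \to x$ is reversed on an open set of stable parameters.*

**Proof:** For finite state spaces, hidden variables with boundedly many states suffice, and every $M(D)$ is closed [Rosset et al 18]. Let $P_0(x, y, z)$ give mass $5/8$ to $000$ and $1/8$ to each of $001$, $101$ and $110$. We claim that a reduced model $G$ which is consistent with $P_0$ and lacks $x \to y$ generates all distributions.

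Suppose two observables $v, w$ are not linked, and call the third $b$. Holding $b$ at a value $j$ makes $v$ and $w$ independent, with some laws $Q$ and $Q'$. As in [Evans 12],

$$P_0(v = i,\, b = j,\, w = l) \le Q(i)Q'(l).$$

If $b$ is $y$ or $z$, take $j = 0$. The Cauchy–Schwarz inequality then gives $\sqrt{5/8} + \sqrt{1/8} \le 1$, which is false. If $b = x$, take $v = y$ and $j = 1$. Since $y$ has no observable parent, $Q(1) = 1/8$. The point $110$ forces $Q'(0) = 1$, which excludes the point $101$. So all pairs are linked.

A hidden parent of all three variables generates everything. If $G$ has an arrow between observables, take one whose tail $v$ has no observable parent. The value of $v$ can be made known to both other variables. These are linked, so they can generate any conditional law given $v$.

Only the model with three pairwise hidden parents remains. In it $x = f(\lambda, \nu)$, $z = g(\mu, \nu)$ and $y = h(\lambda, \mu)$, where we may assume that all hidden values have positive probability. Under $P_0$ we have $y = x(1 - z)$. Choose $\lambda_0, \mu_0$ with $h(\lambda_0, \mu_0) = 1$. Then $f(\lambda_0, \cdot) = 1$ and $g(\mu_0, \cdot) = 0$, so

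$$f(\lambda, \nu) = h(\lambda, \mu_0), \qquad 1 - g(\mu, \nu) = h(\lambda_0, \mu).$$

This makes $x$ and $z$ independent, which they are not. The claim is proved. By closedness, it holds throughout a neighborhood $U$ of $P_0$.

Now $P_0 \in M(K_{yx})$. Take $P(z = 1) = 1/4$, and let the hidden parent of $x$ and $y$ choose among the rules $(x = 1 - z,\ y = x)$, $(x = z,\ y = 0)$ and $(x = y = 0)$ with probabilities $1/6$, $1/2$ and $1/3$.

The kernels $P(x, y \mid z)$ of $K_{yx}$ form a convex set. It contains the deterministic kernel $0 \mapsto s$, $1 \mapsto t$ whenever $s = t$ or $s$ and $t$ differ in $x$. These pairs $(s, t)$ form a connected bipartite graph, so no nontrivial affine equation holds on the set. Hence the set has interior, and $U$ meets the interior of $M(K_{yx})$.

Since $y$ and $z$ are not linked in $K_{yx}$, this model does not generate everything. On the open set just found, models without a path from $x$ to $y$ are therefore inconsistent or not minimal. □

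## 3 Minimal Patterns

The definition of [Verma and Pearl 90] compares independencies, so the rivals of Section 2 do not affect it. Its difficulty is computational.

The independence structures of embedded models are exactly those of *maximal ancestral graphs*, or mags [Richardson and Spirtes 02]. A mag has links $\to$ and $\leftrightarrow$, no directed cycle, and no $\leftrightarrow$ between a node and its ancestor. Every nonadjacent pair $a, b$ is separated by $A_{ab}$, the set of ancestors of $a$ or $b$ other than $a$ and $b$. We identify a pattern with a class of mags having the same separations.

**Definition 3** *(Genuine Cause) A mag is an I-map of $P$ if all its separations are independencies of $P$. It is a minimal I-map if no I-map has a strictly larger set of separations. The variable $c$ is a genuine cause of $e$ if every minimal I-map contains $c \to e$.*

The separations of a mag, and the independencies of a nonsingular Gaussian, form compositional graphoids. Such a structure is determined by its statements $I(a, S, b)$ about single variables $a$ and $b$. It contains all separations of a mag as soon as it contains $I(a, A_{ab}, b)$ for each nonadjacent pair [Sadeghi and Lauritzen 14].

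The following puzzle will be encoded in a covariance matrix.

**Definition 4** *(Grid) A grid has nonempty sets $J$ of rows and $X$ of columns. Each row $i$ has a family of subsets $R_i \subseteq X$, and each column $x$ has a family of subsets $C_x \subseteq J$. Every family is given as the set of 0/1 solutions of a system of integer linear equations. Each row is ordinary or special. Choices $R_i$ and $C_x$ clash if $x \in R_i$ and $i \in C_x$. The grid is solvable if choices can be made for all columns and ordinary rows, without a clash, so that every choice for a special row would clash with them.*

We first make the sizes of the choices uniform. Put $m = |X| + 1$. Add $m$ new columns whose only choice is empty, and $|J|$ new ordinary rows that choose no old column. Pad the choices of rows with new columns, to size $m - 1$ for ordinary rows and $m$ for special ones. Pad the choices of old columns with new rows, to the original size of $J$. This creates no clash and does not affect solvability.

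The variables will be $e$ and a set $W$. The set $W$ consists of $c$, the columns $X$, a block $B_i = \{a_i, b_i, b_i'\}$ for each row, and two nodes $a_x, b_x$ for each column. The pairs $(a_i, b_i)$ and $(a_x, b_x)$ are called *designated*. Each has a *menu* of sets:

| Pair | Menu |
|---|---|
| ordinary row $i$ | $\emptyset$ and the sets $R_i \cup \{c\}$ |
| special row $i$ | the sets $R_i$ |
| column $x$ | $\emptyset$ and the sets $\{c\} \cup (X - x) \cup \bigcup_{i \in C_x} B_i$ |

**Lemma 5** *One can compute in polynomial time a rational positive definite covariance matrix on $W \cup \{e\}$ whose Gaussian independencies between single variables are exactly:*

*(1) $I(a, S, b)$ for a designated pair and $S$ in its menu;*

*(2) $I(a, Se, b)$ for a designated pair and $S$ in its menu with $c \in S$;*

*(3) $I(e, S, v)$ whenever $c \in S$.*

**Proof:** The *ground set* of a row pair is $X \cup \{c\}$. That of a column pair also includes all the blocks.

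Each menu is the set of 0/1 solutions of a linear system on its ground set. For a special row, the system includes $|S| = m$ and $[c \in S] = 0$. For the other pairs, multiply all constants by the indicator $[c \in S]$, and include the equation stating that $|S - c|$ is the appropriate positive multiple of $[c \in S]$.

Combine the equations of each system as digits in a large base, with the size equation as the leading digit. The menu becomes

$$\Big\{S : \sum_{s \in S} \omega(s) = t\Big\},$$

with integer weights, $\omega(c) \ne 0$, and $\omega(s) > 0$ for $s \ne c$. Multiply each row equation by $|W|$, and let $L$ bound $|t| + \sum_s |\omega(s)|$ over all rows. Multiply each column equation by a multiple of $|W|$ exceeding $L$.

Define $\Sigma$ on $W$ with unit diagonal as follows. For each designated pair $(a, b)$, and $s$ in its ground set, put

$$\Sigma(a, b) = \varepsilon^2 t, \qquad \Sigma(b, s) = \varepsilon\,\omega(s).$$

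For a row pair, and $s$ in its ground set, also put

$$\Sigma(b_i', s) = -\varepsilon\,\omega(s), \qquad \Sigma(a_i, s) = \varepsilon\big(1 + (m - 1)\varepsilon\big).$$

For a column pair, and $s$ belonging to some set $S$ of its menu, put

$$\Sigma(a_x, s) = \varepsilon \sum_{s' \in S} \Sigma(s, s').$$

All remaining off-diagonal entries equal $\varepsilon$.

The last sum does not depend on the choice of $S$. The nonempty sets of one column menu agree outside the blocks and contain equally many blocks. If $s$ is outside the blocks, each block contributes $\varepsilon(1 + (m - 1)\varepsilon)$ to the sum. If $s$ is in a block, each other block contributes $3\varepsilon$.

For every designated pair and every nonempty $S$ in its menu we now have $\Sigma_{Sa} = \varepsilon \Sigma_{SS} \mathbf{1}$. Hence

$$\operatorname{Cov}(a, b \mid S) = \varepsilon^2 \Big(t - \sum_{s \in S} \omega(s)\Big) = 0.$$

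If $\emptyset$ is in the menu, then $t = 0$. So the statements (1) hold.

There are no others within $W$ when $\varepsilon$ is small. For an undesignated pair, $\operatorname{Cov}(v, w \mid S) = \varepsilon A(v, w) + O(\varepsilon^2)$, where $A(v, w)$ is a nonzero integer. For a designated pair,

$$\operatorname{Cov}(a, b \mid S) = \varepsilon^2 \Big(t - \sum_{s \in S} A(a, s)A(b, s)\Big) + O(\varepsilon^3). \tag{*}$$

A node of the ground set contributes $\omega(s)$ to this sum. Any other node contributes 1, except that a node $b_x$ contributes more than $L$ to a row pair. If such a large term is present, the bracket is negative. Otherwise, reduction modulo $|W|$ shows that the bracket vanishes only when $S$ lies in the ground set, and hence in the menu.

Finally, give $e$ unit variance and put $\Sigma(e, v) = \delta\,\Sigma(c, v)$ for $v \in W$. Here $\delta > 0$ is rational, with $\delta^2 |\omega(c)| \le 1/2$ for all designated pairs. Then $e$ is $\delta c$ plus independent noise. This gives (2) and (3), and no further statements that condition on $c$.

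Let $c \notin S$. Then $\operatorname{Cov}(e, v \mid S) = \delta \operatorname{Cov}(c, v \mid S) \ne 0$. The statement $I(c, Se, v)$ would imply the false $I(c, S, v)$, by (3) and the intersection property. For a pair in $W - c$, conditioning on $e$ leaves the first-order term unchanged. It shifts the bracket in (*) by $\delta^2 \omega(c)$, which leaves the bracket at least $\delta^2$ away from zero.

All weights have polynomially many digits, and so do the constants in the error terms, by the Neumann series for $\Sigma_{SS}^{-1}$. Thus $\delta$ and $\varepsilon$ can be taken with polynomially many digits, and small enough that $\Sigma$ is positive definite. □

**Lemma 6** *If the grid is not solvable, every minimal I-map of this Gaussian contains $c \to e$. If it is solvable, some minimal I-map contains $e \to c$.*

**Proof:** A *selection* $\sigma$ chooses a menu set for some of the designated pairs, subject to one condition: if $S_i$ and $S_x$ are chosen and $B_i \subseteq S_x$, then $S_i \subseteq S_x$. Let $\mathcal{L}(\sigma)$ consist of the statements (3), together with the statements (1) and (2) for the chosen sets.

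*The separations of any I-map lie in some $\mathcal{L}(\sigma)$.* Suppose a designated pair $a, b$ is nonadjacent. Every other $v \in W$ is adjacent to both. If $v$ is head-to-head between them, it belongs to no separating set, and otherwise it belongs to all of them. So every separating set meets $W$ in $A_{ab} - e$, which must be a menu set. These sets form a selection because ancestry is transitive.

*Every $\mathcal{L}(\sigma)$ is attained.* Draw arrows from each chosen set to both nodes of its pair. The condition on selections makes these arrows transitive. Leave the chosen pairs nonadjacent, join all remaining pairs of $W$ by $\leftrightarrow$, and add $c \to e$.

Consider a pair $a, b$ with chosen set $S$. A path between them that is active given $S$, or given $Se$ when $c \in S$, has all its inner nodes in $S$. Its first inner node is then a parent of $a$, and blocks it. Also, $c$ blocks every path from $e$. The graph is therefore a mag entailing $\mathcal{L}(\sigma)$. It is an I-map because its statements $I(v, A_{vw}, w)$ hold. By the previous paragraph it entails nothing more.

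So the minimal I-maps are the mags whose separations are $\mathcal{L}(\sigma)$ for a maximal selection $\sigma$.

Suppose some chosen set omits $c$, say that of the pair $a, b$. In any mag with these separations, $c$ is not an ancestor of $a$, so the link between $a$ and $c$ has an arrowhead at $c$. As $c$ separates $a$ from $e$, the mag contains $c \to e$.

Suppose instead that every chosen set contains $c$. In the construction above, make $c$ a parent of all of $W - c$, and use $e \to c$. The same verification shows that this mag attains $\mathcal{L}(\sigma)$.

It remains to observe that, for nonempty sets, the condition on selections says that there is no clash. The empty set is compatible with everything, so a maximal selection chooses for all columns and ordinary rows. Empty sets and the sets of special rows omit $c$. Hence a maximal selection with $c$ in all its sets exists exactly when the grid is solvable. □

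**Theorem 4** *Deciding whether $c$ is a genuine cause of $e$, given a rational positive definite covariance matrix on $n$ variables, is $\Pi_2^p$-complete. It can be done in time $2^{O(n^2)}$, up to a polynomial in the input length. Unless the exponential time hypothesis fails, it cannot be done in time $2^{o(n^2)}$, up to such a polynomial, even if the list of all independencies is supplied.*

**Proof:** The statements $I(a, A_{ab}, b)$ give polynomial time tests for whether a mag is an I-map, and for inclusion between the separations of two mags. Now $c$ is a genuine cause of $e$ if and only if, for every I-map lacking $c \to e$, there is an I-map with strictly more separations. This gives both upper bounds.

For hardness, consider the statement that every 0/1 vector $\alpha$ extends to a 0/1 solution $(\alpha, \beta)$ of a given linear system. Deciding it is $\Pi_2^p$-hard, by adding slack bits to the clauses of a $\forall\exists$ 3-CNF formula [Stockmeyer 76]. Build a grid with columns $x_{j0}, x_{j1}$ for each bit $\alpha_j$, and one column for each bit of $\beta$.

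- Ordinary row $j$ chooses $\{x_{j0}\}$ or $\{x_{j1}\}$.
- A special row $*$ chooses a set encoding a solution. This set consists of the columns $x_{j\alpha_j}$ and the columns of the nonzero bits of $\beta$.
- Column $x_{jv}$ chooses $\emptyset$ or $\{j, *\}$. The other columns choose $\emptyset$.

The ordinary rows specify a vector $\alpha$, and each column $x_{j\alpha_j}$ must then choose $\emptyset$. So any solution extending $\alpha$ remains available to row $*$. The opposite columns can exclude all other solutions. Thus the grid is solvable exactly when some $\alpha$ has no extension, and Lemmas 5 and 6 complete the reduction.

The exponential time hypothesis excludes time $2^{o(N)}$ for 3-CNF satisfiability with $N$ variables, even when each variable occurs at most three times. This follows from [Impagliazzo et al 01] and the usual splitting of variables.

Given such a formula, color the variables with seven colors so that those in a common clause differ. Cut the color classes into $O(\sqrt N)$ groups of size at most $\lceil \sqrt N \rceil$. These groups are the rows, all ordinary. Next, color the clauses greedily so that clauses meeting a common group differ. This takes $O(\sqrt N)$ colors, which are the columns. Each cell holds at most one occurrence of a literal.

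A row chooses the cells whose literals are false under some assignment to its variables. A column chooses one occurrence from each of its clauses. Both families are given by linear equations, and the grid is solvable exactly when the formula is satisfiable. The resulting Gaussian has $n = O(\sqrt N)$ variables, and its independencies can be listed in time $2^{O(n)}$. An algorithm running in time $2^{o(n^2)}$ would therefore decide satisfiability in time $2^{o(N)}$. □

Under this hypothesis, enumeration of patterns is optimal up to the constant in the exponent. Because Lemma 6 separates $c \to e$ from its outright reversal, the lower bounds also hold if Definition 3 asks for a directed path, or only for an arrowhead at $e$.

## 4 Applications to the Definition of Causation

Section 2 shows two defects of set inclusion as a measure of simplicity. A rival may have higher dimension than the true model without containing it. Conversely, a proper submodel may have the same dimension, and so contain the data with positive probability. Comparing dimensions removes both defects. The preference for low dimension is familiar [Geiger et al 01], [Forster et al 18], and a short argument shows that no better rule exists.

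Let the state spaces be finite, and give each model $D$ enough hidden states to generate $M(D)$. A *rule* assigns to each distribution a set of ordered pairs. It is *sound* if, for every $D$ and almost all of its parameters, each reported pair is joined by a directed path in $D$. The *dimension rule* reports $(c, e)$ if every consistent model of least dimension has a directed path from $c$ to $e$.

**Theorem 5** *The dimension rule is sound. For every $D$ and almost all parameters, it reports each ancestral relation shared by all models with the separations of $D$. Given any sound rule, it almost surely reports everything that rule does.*

**Proof:** The set $M(D)$ is a polynomial image of a product of simplices, so its Zariski closure $Z(D)$ is irreducible. There are finitely many such closures. For almost all parameters, therefore, every consistent $D'$ has $Z(D') \supseteq Z(D)$. So $D$ has least dimension, which proves soundness.

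Any other consistent model of that dimension has the same closure. Independencies are polynomial identities, so it entails the same independencies as $D$, and hence has the same separations [Meek 95].

On an open semialgebraic set of parameters of full measure, the parameterization is a submersion into the smooth part of $Z(D)$. The image of this set is dense in $M(D)$, so it omits only a set of lower dimension. Thus a subset of $M(D)$ has a null preimage exactly when it is null for the Hausdorff measure of dimension $\dim M(D)$.

Suppose $D'$ has this dimension and no path from $c$ to $e$. A sound rule reports $(c, e)$ only on a Hausdorff-null subset of $M(D')$, and that subset is null under $D$ as well. A finite union over the reduced models $D'$ completes the proof. □

The closest earlier work on the order used in Section 2 is [Ansanelli et al 25]. Its authors determine that order for three observables, which covers the case analysis in Theorem 3, and they note that incomparable models can fit the same data. Theorem 1 shows that such rivals typically erase every causal conclusion, for any number of observables. Without hidden variables, several forms of the razor are compared in [Zhang 13].

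On the computational side, learning a dag with few parameters is NP-hard even with an independence oracle [Chickering et al 04]. Sparse embedded patterns can be recovered with polynomially many tests under stability [Claassen et al 13], and [Bernstein et al 20] search over partial orders under a weakened stability assumption. Theorem 4 concerns the features common to all minimal I-maps when no such assumption is made.

None of these results affects the correctness of the recovery algorithms on stable data. They show that stability is a separate assumption, which minimality in the sense of Definition 1 cannot replace. Theorem 1 allows arbitrary mechanisms, as that definition does, and says nothing about a razor confined to a parametric family. The Gaussians of Lemma 5 have exponentially small correlations, and whether Theorem 4 persists for strong dependencies is left open.
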